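# Continuous Gap Functions and Generic Error Bounds for Set-Valued Quasivariational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Aussel, Correa and Marechal gave an axiomatic construction of gap functions for quasivariational inequalities whose operator has convex compact values. We show that the construction can be made continuous for all continuous constraint maps with closed convex values if and only if the operator is upper semicontinuous. Suppose in addition that the operator is locally one-sided Lipschitz and that the projection onto the moving constraint set is locally Lipschitz. Then, for almost every shift of the operator and translation of the constraints, the square root of the gap function is a local error bound on bounded sets of feasible points. The operator need not be monotone. The measure of the perturbations requiring a large constant decays logarithmically, and no power rate is possible in general. We also obtain a stopping rule for generalized Nash games with continuous, semistrictly quasiconvex losses and continuous closed convex constraints.

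**Keywords** Gap function · Error bound · Set-valued map · Quasivariational inequality · Nash equilibrium

## 1 Introduction

A gap function turns a variational inequality into a minimization problem, and its value is a natural test for stopping an algorithm. Such a test needs two properties. The value must tend to zero as the iterates approach a solution, and a small value must certify that the problem is nearly solved.

For a quasivariational inequality $QVI(T,S)$ with a set-valued operator $T$, Aussel, Correa and Marechal [1, Theorem 2.2] proved that every bivariate function satisfying a few axioms generates a gap function. This extended work of Fukushima [2] and of Aussel and Dutta [3]. However, the explicit gap function of [1] may jump at a solution. Its error bounds require $T$ to be strongly monotone or strongly pseudomonotone, and $S$ to be fixed point symmetric or Hölder with exponent larger than 2. The conclusions of [1] ask for error bounds under weaker monotonicity, with stopping rules for quasiconvex optimization in view.

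Regularity of gap functions has since been studied for single-valued operators in [4]. Further error bounds under assumptions of strong monotonicity type appear in [5, 6]. On a fixed constraint set, Li, Meng and Yang [7] treat locally Lipschitz operators satisfying a restricted form of strong monotonicity, while Dinh and Pham [8] obtain Hölder bounds for polynomial data. Regularity under generic or random perturbations is known for semialgebraic problems [9] and for matrix games [10].

Our aim is to obtain both properties for set-valued, nonmonotone quasivariational inequalities. We determine exactly when the construction of [1] can be made continuous. Under Lipschitz-type assumptions on $T$ and $S$, with no smallness condition on the constants, we then recover the exponent $1/2$ of the strongly monotone case for almost every perturbation. To our knowledge these results are new.

Section 2 contains the construction and the characterization. Error bounds, with examples marking their limits, are given in Sect. 3. Section 4 derives a stopping rule for quasiconvex games, for which no perturbation is needed.

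## 2 Continuous Axiomatic Gap Functions for QVI

We first fix the notation. The closed Euclidean ball is $\bar B(x,r)$. For a closed convex set $K$, the normal cone and the projection are $N_K$ and $P_K$. We write $|E|$ for outer Lebesgue measure and set $\operatorname{dist}(x,\emptyset)=+\infty$.

Let $D\subset\mathbb R^n$ be nonempty. An *operator on $D$* is a map $T:D\rightrightarrows\mathbb R^n$ with nonempty convex compact values. A *constraint map* is a map $S$ with closed convex values and $\operatorname{dom}S\subset D$. Its set of fixed points is $FP(S)$. The problem $QVI(T,S)$ is to find
$$x\in S(x)\quad\text{such that}\quad 0\in T(x)+N_{S(x)}(x).$$
A constraint map is called

- *continuous* if it is lower semicontinuous and has closed graph, relative to $\operatorname{dom}S$;
- *locally Lipschitz* if, for all $x_0\in\operatorname{dom}S$ and $\rho>0$, there is $L$ such that $S(x)\cap\bar B(0,\rho)\subset S(x')+\bar B(0,L\|x-x'\|)$ for all $x,x'\in\operatorname{dom}S$ near $x_0$.

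The second property implies the first. Following [1], we call $\varphi:D\times\mathbb R^n\to\mathbb R$ *admissible* if, for every $x\in D$,

(B1) $\varphi(x,\cdot)$ is strictly convex and $\varphi(x,x)=0$;

(B2) the subdifferential of $\varphi(x,\cdot)$ at $x$ is $T(x)$.

Theorem 2.2 of [1] states that
$$f_\varphi(x):=-\inf_{y\in S(x)}\varphi(x,y)$$
is then a *gap function*: on $FP(S)$ it is nonnegative and vanishes exactly at the solutions. Indeed, by (B2), the solutions are the points $x$ that minimize $\varphi(x,\cdot)$ over $S(x)$. The choice made in [1] is
$$\varphi_\beta(x,y)=\max_{x^*\in T(x)}\langle x^*,y-x\rangle+\beta\|y-x\|^2,\qquad\beta>0,$$
with gap function $f_\beta$. If $S\equiv\mathbb R^n$, then $f_\beta(x)=\operatorname{dist}(0,T(x))^2/(4\beta)$. For $T=\partial|\cdot|$ on $\mathbb R$, this equals $1/(4\beta)$ everywhere except at the solution.

To remove the jump, we let $\varphi$ use the values of $T$ near $x$, at a price. The idea is related to the Pasch–Hausdorff envelope [11, Chap. 9] and to Goldstein's subdifferential [12]. For maximal monotone operators, a different representation by bivariate functions is due to Krauss [13].

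Fix $\beta>0$ and $\delta\in\,]0,1]$. For $0\le t<\delta$ let $\vartheta(t)=t/(\delta-t)$, so that
$$\vartheta(t)\ge t/\delta\ge t. \tag{1}$$
Define
$$h(x,d):=\sup\big\{\langle u^*,d\rangle-\vartheta(\|u-x\|):\ u\in D,\ \|u-x\|<\delta,\ u^*\in T(u)\big\}, \tag{2}$$
$$\varphi_{\beta,\delta}(x,y):=h(x,y-x)+\beta\|y-x\|^2,$$
and denote the associated function $f_\varphi$ by $f_{\beta,\delta}$. Taking $u=x$ gives $\varphi_{\beta,\delta}\ge\varphi_\beta$, and hence
$$f_{\beta,\delta}\le f_\beta. \tag{3}$$

**Proposition 2.1** *Let $T$ be an upper semicontinuous operator on $D$ that is bounded on bounded subsets of $D$. Then $\varphi_{\beta,\delta}$ is admissible and locally Lipschitz.*

The boundedness assumption is automatic when $D$ is closed.

*Proof* Let $x$ range over a bounded subset of $D$, and let $M$ bound $T$ within distance 1 of that subset. The function $h(x,\cdot)$ is convex and $M$-Lipschitz, and $h(x,0)=0$. This gives (B1).

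Since $h(x,d)\ge-M\|d\|$, the supremum in (2) may be restricted to those $u$ with
$$\vartheta(\|u-x\|)\le2M\|d\|. \tag{4}$$
For bounded $d$, this forces $\|u-x\|\le t_0$ for some $t_0<\delta$. If $\|x'-x\|\le(\delta-t_0)/2$, these points $u$ are also allowed in $h(x',d)$. As $\vartheta$ is Lipschitz on $[0,(\delta+t_0)/2]$, we get $h(x,d)\le h(x',d)+L\|x-x'\|$. By symmetry, $h$ is locally Lipschitz.

Now fix $x$ and $\varepsilon>0$. For small $d$, upper semicontinuity gives $T(u)\subset T(x)+\bar B(0,\varepsilon)$ for every $u$ satisfying (4). Thus
$$0\le h(x,d)-\max_{x^*\in T(x)}\langle x^*,d\rangle\le\varepsilon\|d\|.$$
The directional derivative of $h(x,\cdot)$ at $0$ is therefore the support function of the closed convex set $T(x)$, which proves (B2). □

**Theorem 2.1** *For an operator $T$ on $D$, the following are equivalent:*

(a) *$T$ is upper semicontinuous;*

(b) *there is a locally Lipschitz admissible function;*

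(c) *there is an admissible $\varphi$ such that the gap function $f_\varphi$ is finite and continuous on $\operatorname{dom}S$ for every continuous constraint map $S$.*

*In this case a single $\varphi$ satisfies* (b) *and* (c) *and makes $f_\varphi$ locally Lipschitz whenever $S$ is locally Lipschitz. If $D$ is closed, one can take $\varphi=\varphi_{\beta,\delta}$.*

*Proof* Assume (a). If $D$ is closed, take $\varphi=\varphi_{\beta,\delta}$. Otherwise, cover $D$ by open balls $U_i$ such that $T$ is bounded on $D\cap U_i$, and let $\varphi_i$ be given by Proposition 2.1 on $D\cap U_i$. With a smooth locally finite partition of unity $(\chi_i)$ on $\bigcup_iU_i$, subordinate to this cover, put $\varphi(x,y)=\sum_i\chi_i(x)\varphi_i(x,y)$. Convexity gives $\sum_i\chi_i(x)T(x)=T(x)$. In both cases $\varphi$ is admissible, locally Lipschitz and at least $\varphi_\beta$. Hence (b) holds.

Let $S$ be continuous and $x_0\in\operatorname{dom}S$. For $x$ near $x_0$ we have $\varphi(x,y)\ge\beta\|y-x\|^2-M\|y-x\|$ with a fixed $M$. So $\varphi(x,\cdot)$ has a unique minimizer $y(x)$ on $S(x)$. Lower semicontinuity of $S$ yields
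$$\limsup_{x\to x_0}\varphi(x,y(x))\le\varphi(x_0,y(x_0)).$$
Thus $y(x)$ stays bounded as $x\to x_0$. Its cluster points belong to $S(x_0)$ and minimize $\varphi(x_0,\cdot)$ there. Therefore $y(\cdot)$ and $f_\varphi$ are continuous, which is (c).

If $S$ is locally Lipschitz and $x,x'$ are near $x_0$, some point of $S(x')$ lies within $L\|x-x'\|$ of $y(x)$. Since $\varphi$ is Lipschitz near $(x_0,y(x_0))$, we obtain $f_\varphi(x')\ge f_\varphi(x)-L'\|x-x'\|$. Exchanging $x$ and $x'$ proves the Lipschitz property.

Conversely, assume (c). We claim that $\varphi$ is continuous. Otherwise there is a sequence $(x_k,y_k)\to(x,y)$ with $\varphi(x_k,y_k)$ bounded away from $\varphi(x,y)$. As $\varphi(x,\cdot)$ is continuous, we may assume that the $x_k$ are distinct and different from $x$. Tietze's theorem gives a continuous map $m$ with $m(x_k)=y_k$ and $m(x)=y$. For $S=\{m(\cdot)\}$, the function $f_\varphi=-\varphi(\cdot,m(\cdot))$ is discontinuous, a contradiction.

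So either (b) or (c) provides a continuous admissible $\varphi$. As in [1, Proposition 2.3], passing to the limit in $\langle x^*,y-x\rangle\le\varphi(x,y)$ shows that $T$ has closed graph relative to $D$. The same inequality gives $\|x^*\|\le\max_{\|e\|=1}\varphi(x,x+e)$ for $x^*\in T(x)$, so $T$ is locally bounded. This proves (a). □

*Remark 2.1* The Lipschitz property cannot be improved to differentiability. Take $D=\mathbb R$, $T\equiv[1,2]$ and $S\equiv[0,+\infty[$. Every admissible $\varphi$ satisfies $\varphi(x,y)\ge\max\{y-x,2(y-x)\}$. Hence $f_\varphi(x)\le\min\{x,2x\}$ with equality at $0$, so $f_\varphi$ is not differentiable at the solution.

## 3 Error Bounds for QVI Without Monotonicity

In this section $T$ is an upper semicontinuous operator on $D=\mathbb R^n$. By (3), every lower bound for $f_{\beta,\delta}$ also holds for the function $f_\beta$ of [1].

We begin by checking that continuity costs nothing in the strongly monotone case. For small $\delta$, part (i) below is the bound of [1, Proposition 3.1], with the same constant. Part (ii) extends Fukushima's descent property [14] to set-valued operators.

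**Proposition 3.1** *Let $T$ be $\mu$-strongly monotone, $\mu>0$, and write $f=f_{\beta,\delta}$.*

(i) *Let $\bar x$ solve $QVI(T,S)$, and let $x\in S(\bar x)$ satisfy $\bar x\in S(x)$. If $M$ bounds $T$ on $\{\bar x\}\cup\bar B(x,1)$ and $6M\delta\le1$, then $f(x)\ge(\mu-\beta)\|x-\bar x\|^2$.*

(ii) *Let $S\equiv K$, $x\in K$ and $d=y(x)-x$, where $y(x)$ minimizes $\varphi_{\beta,\delta}(x,\cdot)$ on $K$. Then*
$$f(x+td)\le f(x)-\mu t\|d\|^2+o(t)\quad\text{as }t\downarrow0.$$
*In particular, every local minimizer of $f$ on $K$ is a solution.*

*Proof* (i) Put $r=\|x-\bar x\|$. Strong monotonicity gives $\mu r\le2M$. Choose $\bar x^*\in T(\bar x)$ with $\langle\bar x^*,x-\bar x\rangle\ge0$. For $(u,u^*)$ as in (2),
$$\langle u^*,x-\bar x\rangle\ge\langle u^*-\bar x^*,x-\bar x\rangle\ge\mu\|u-\bar x\|^2-2M\|u-x\|\ge\mu r^2-6M\|u-x\|.$$
By (1), $h(x,\bar x-x)\le-\mu r^2$. It remains to use $f(x)\ge-\varphi_{\beta,\delta}(x,\bar x)$.

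(ii) Let $\psi(x,e)=h(x,e)+\beta\|e\|^2$. Replacing $u$ by $u+te$ in (2) and using strong monotonicity gives
$$\psi(x+te,e)\ge\psi(x,e)+\mu t\|e\|^2\qquad(t>0).$$
Put $y_t=y(x+td)$ and $e_t=y_t-x-td$, so that $e_t\to d$. Since $\psi$ is locally Lipschitz,
$$-f(x+td)=\psi(x+te_t,e_t)+o(t)\ge\psi(x,e_t)+\mu t\|d\|^2+o(t).$$
The point $x+e_t$ differs from $(1-t)y_t+tx\in K$ by $t(y_t-y(x))=o(t)$. Hence $\psi(x,e_t)\ge-f(x)+o(t)$, and the estimate follows. At a local minimizer it forces $d=0$, so $f(x)=0$. □

We now drop monotonicity and assume instead:

(A1) for every ball there is $\ell\ge0$ such that $\langle x^*-u^*,x-u\rangle\ge-\ell\|x-u\|^2$ for all $x,u$ in the ball, $x^*\in T(x)$ and $u^*\in T(u)$;

(A2) $\operatorname{dom}S=\mathbb R^n$ and $(x,\xi)\mapsto P_{S(x)}(\xi)$ is locally Lipschitz.

The one-sided Lipschitz condition (A1), also called hypomonotonicity, holds for the sum of a monotone operator and any locally Lipschitz map. Condition (A2) holds, for instance, for $S(x)=m(x)+K$ with any locally Lipschitz $m$. Constraints given by inequalities are treated in Proposition 3.2.

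For $p=(v,w)\in\mathbb R^{2n}$, let $\Sigma(p)$ be the solution set of $QVI(T-v,S+w)$, and let $f^p$ be the gap function $f_{\beta,\delta}$ of this problem.

**Theorem 3.1** *Let $T$ be an upper semicontinuous operator on $\mathbb R^n$, let $S$ be a constraint map, and assume* (A1) *and* (A2).

(i) *For every $R\ge1$ there is $C$ with the following property. For each $\kappa\ge2$, every $p=(v,w)\in\bar B(0,R)$ outside a set of measure at most $C(\log\kappa)^{-1/(2n+3)}$ satisfies*
$$\min\{1,\operatorname{dist}(x,\Sigma(p))\}\le\kappa\sqrt{f^p(x)} \tag{5}$$
*for all $x\in FP(S+w)\cap\bar B(0,R)$.*

(ii) *For almost every $p$, the set $\Sigma(p)$ has finitely many points in each ball. If it is nonempty, then for every $R$ there is $c>0$ such that*
$$c\operatorname{dist}(x,\Sigma(p))^2\le f^p(x)\le c^{-1}\operatorname{dist}(x,\Sigma(p)),\qquad x\in FP(S+w)\cap\bar B(0,R).$$

Inequality (5) is also an existence statement: if $f^p(x)<\kappa^{-2}$, there is a solution within $\kappa\sqrt{f^p(x)}$ of $x$.

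The proof rests on two lemmas. The first quantifies the classical fact that almost every value of a Lipschitz map of $\mathbb R^N$ into itself is regular. It uses an estimate of Dorronsoro [15], whose short proof we include, and a classification of cubes in the manner of Jones [16].

**Lemma 3.1** *Let $\Phi:\mathbb R^N\to\mathbb R^N$ be locally Lipschitz and $R\ge1$. Let $E_\kappa$ be the set of $p$ for which some $z\in\bar B(0,R)$ satisfies*
$$\min\{1,\operatorname{dist}(z,\Phi^{-1}(p))\}>\kappa\|\Phi(z)-p\|.$$
*Then $|E_\kappa|\le C(\log\kappa)^{-1/(N+3)}$ for all $\kappa\ge4$, with $C$ independent of $\kappa$.*

*Proof* Constants depend only on $N$, $R$ and $\Phi$. Let $\mathcal D$ be the family of half-open dyadic cubes of side at most $1/2$ that meet $\bar B(0,R)$. For $Q\in\mathcal D$ of side $s=s(Q)$, let $B_Q$ be the concentric closed ball of radius $(\sqrt N+1)s$. Put
$$I(Q)=s^{-2}\min_{A\text{ affine}}\int_{B_Q}\|\Phi-A\|^2.$$

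*Step 1: $\sum_{Q\in\mathcal D}I(Q)\le C$.* All the $B_Q$ lie in one ball. For this step we may therefore multiply $\Phi$ by a cutoff and assume it has compact support. Let $\Phi_s$ have Fourier transform $e^{-s^2\|\tau\|^2}\hat\Phi(\tau)$. Applying Poincaré's inequality twice to $\Phi_s$ gives
$$I(Q)\le C\int_{B_Q}\big(s^{-2}\|\Phi-\Phi_s\|^2+s^2\|\nabla^2\Phi_s\|^2\big).$$
The balls of a given size have bounded overlap. By Plancherel's theorem, the sum over cubes of side $s$ is at most
$$C\int\min\{s\|\tau\|,(s\|\tau\|)^{-1}\}^2\,\|\tau\|^2\|\hat\Phi(\tau)\|^2\,d\tau.$$
Summing over dyadic $s$ gives at most $C\|\nabla\Phi\|_{L^2}^2$.

*Step 2: three kinds of cubes.* Let $k=\lfloor\log_4\kappa\rfloor$ and $\eta=k^{-1/(N+3)}$. Call $Q$ *rough* if no affine map $A$ satisfies $\|\Phi-A\|\le\eta s$ on $B_Q$. Otherwise fix such an $A$, with linear part $A'$. Call $Q$ *regular* if the least singular value of $A'$ is at least $3\eta$, and *singular* if not.

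Let $Q$ be rough, and let $A$ attain the minimum in $I(Q)$. Then $A$ is the $L^2(B_Q)$-projection of a function of oscillation at most $Cs$, so its linear part has norm at most $C$. Thus $\Phi-A$ is $C$-Lipschitz on $B_Q$. Its norm exceeds $\eta s$ at some point, hence exceeds $\eta s/2$ on a subset of $B_Q$ of volume at least $c(\eta s)^N$. So $I(Q)\ge c\eta^{N+2}|Q|$, and
$$\sum_{Q\text{ rough}}|Q|\le C\eta^{-N-2}. \tag{6}$$

Put $V_Q=\Phi(Q)+\bar B(0,\eta s)$. This set has diameter at most $Cs$, so $|V_Q|\le C|Q|$. If $Q$ is singular, $V_Q$ also lies within $C\eta s$ of a hyperplane, and then $|V_Q|\le C\eta|Q|$.

Let $Q$ be regular, $z\in Q$ and $\|\Phi(z)-p\|\le\eta s$. For $u\in\bar B(z,s)\subset B_Q$,
$$\|\Phi(u)-p-A'(u-z)\|\le3\eta s.$$
Hence $u\mapsto u-(A')^{-1}(\Phi(u)-p)$ maps $\bar B(z,s)$ into itself. Brouwer's theorem gives
$$\operatorname{dist}(z,\Phi^{-1}(p))\le s. \tag{7}$$

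*Step 3: covering $E_\kappa$.* Call a cube of $\mathcal D$ *deep* if it is contained in at least $k$ rough cubes. Let $p\in E_\kappa$, with a corresponding point $z$. Put $\varepsilon=\|\Phi(z)-p\|$ and $\rho=\min\{1,\operatorname{dist}(z,\Phi^{-1}(p))\}$. Then $\varepsilon>0$ and $\rho\eta/\varepsilon>\kappa\eta\ge2^k$. So $z$ belongs to at least $k$ cubes of $\mathcal D$ with side in $[\varepsilon/\eta,\rho[$.

By (7), none of these cubes is regular. Either one of them is singular, or all are rough and the smallest is deep. Since $V_Q$ increases with $Q$, the point $p$ lies in $V_Q$ for a maximal singular cube or a maximal deep cube $Q$.

The maximal singular cubes are disjoint, so their total volume is at most $C$. The maximal deep cubes are also disjoint, and each of their points lies in at least $k$ rough cubes. By (6), their total volume is at most $C\eta^{-N-2}/k$. Therefore
$$|E_\kappa|\le C(\eta+\eta^{-N-2}/k)=2Ck^{-1/(N+3)}.\qquad\square$$

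Next we use Minty's parametrization [11, Chap. 12]. Fix $R\ge1$, put $B=\bar B(0,R+1)$, and let $\ell$ be given by (A1) on $B$. For every $z\in\mathbb R^n$, the inclusion
$$z\in T(x)+(\ell+1)x+N_B(x)$$
is a variational inequality on a compact convex set, with an upper semicontinuous operator. By Kakutani's theorem it has a solution $x=J(z)$. The right-hand side is 1-strongly monotone, so $J$ is single-valued and 1-Lipschitz. The map
$$G(z):=z-(\ell+1)J(z)\in T(J(z))+N_B(J(z))$$
is Lipschitz too. The second lemma is an estimate of Brøndsted–Rockafellar type (compare [17]).

**Lemma 3.2** *Assume* (A1). *Let $\|x\|,\|v\|\le R$, let $K$ be a closed convex set containing $x$, and let*
$$f=-\min_{y\in K}\{\varphi_{\beta,\delta}(x,y)-\langle v,y-x\rangle\}.$$
*There are $y\in K$, $\zeta\in N_K(y)$ and $z\in\bar B(0,C)$ such that*
$$\|y-x\|+\|J(z)-x\|+\|G(z)+\zeta-v\|\le C\sqrt f,$$
*where $C$ is independent of $x$, $v$ and $K$.*

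*Proof* Let $y$ be the minimizer and $d=y-x$. There is a subgradient $a$ of $h(x,\cdot)$ at $d$ such that $\zeta:=v-a-2\beta d\in N_K(y)$. The norm of $a$ is at most the bound of $T$ on $B$. With $\varepsilon=\langle a,d\rangle-h(x,d)$, the subgradient inequality reads
$$h(x,d')\ge\langle a,d'\rangle-\varepsilon\quad\text{for all }d'. \tag{8}$$
Taking $d'=0$ shows $\varepsilon\ge0$. Since $x\in K$, we have $\langle\zeta,d\rangle\ge0$, and so
$$f=\varepsilon+\langle\zeta,d\rangle+\beta\|d\|^2\ge\varepsilon+\beta\|d\|^2. \tag{9}$$

Put $z=a+(\ell+1)x$ and $e=J(z)-x$. Then $G(z)=a-(\ell+1)e$, and $z$, $e$, $G(z)$ are uniformly bounded. For $(u,u^*)$ as in (2) we have $u\in B$, so (A1) gives
$$\langle u^*-G(z),e\rangle\le\ell\|J(z)-u\|^2+\|u^*-G(z)\|\,\|u-x\|\le\ell\|e\|^2+C_1\|u-x\|$$
for a uniform constant $C_1>0$. Equivalently,
$$\langle u^*,e\rangle\le\langle a,e\rangle-\|e\|^2+C_1\|u-x\|.$$
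By (1), $h(x,e/C_1)\le(\langle a,e\rangle-\|e\|^2)/C_1$. Comparison with (8) yields $\|e\|^2\le C_1\varepsilon$. Since $G(z)+\zeta-v=-(\ell+1)e-2\beta d$, the conclusion follows from (9). □

*Proof of Theorem 3.1* Define a locally Lipschitz map of $\mathbb R^{2n}$, a variant of the normal map [18], by
$$\Phi(z,\xi)=\big(G(z)+\xi-P_{S(J(z))}(\xi),\ J(z)-P_{S(J(z))}(\xi)\big).$$
If $\Phi(z,\xi)=(v,w)$ and $x=J(z)$, then $x-w\in S(x)$ and $v-G(z)\in N_{S(x)}(x-w)$. Since $N_B=\{0\}$ in the interior of $B$,
$$\Phi(z,\xi)=p,\quad\|J(z)\|<R+1\quad\Longrightarrow\quad J(z)\in\Sigma(p). \tag{10}$$

(i) Let $\|p\|\le R$, $x\in FP(S+w)\cap\bar B(0,R)$ and $f=f^p(x)$. We may assume $f<\kappa^{-2}$, since (5) is trivial otherwise. Apply Lemma 3.2 with $K=S(x)+w$ and set $\xi=y-w+\zeta$. Then $P_{S(x)}(\xi)=y-w$. The pair $(z,\xi)$ lies in a ball $\bar B(0,R')$ independent of $x$, $p$ and $\kappa$. By (A2) and Lemma 3.2, there is a uniform constant $C_2$ with
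$$\|J(z)-x\|\le C_2\sqrt f,\qquad\|\Phi(z,\xi)-p\|\le C_2\sqrt f. \tag{11}$$

By enlarging $C$, it suffices to treat $\kappa\ge8C_2$. Suppose that $p$ is outside the set $E_{\kappa/(2C_2)}$ of Lemma 3.1, taken with $N=2n$ and radius $R'$. This set has the required measure. As $\frac\kappa2\sqrt f<1$, there is $(z',\xi')\in\Phi^{-1}(p)$ within $\frac\kappa2\sqrt f$ of $(z,\xi)$. Hence
$$\|J(z')-x\|\le(\kappa/2+C_2)\sqrt f\le\kappa\sqrt f<1.$$
By (10), $J(z')\in\Sigma(p)$, which proves (5).

(ii) Let $\|p\|\le R$ and $x\in\Sigma(p)\cap\bar B(0,R)$. Choose $x^*\in T(x)$ with $v-x^*\in N_{S(x)}(x-w)$. The pair
$$(z,\xi)=(x^*+(\ell+1)x,\ x-w+v-x^*)$$
lies in a fixed ball and satisfies $J(z)=x$ and $\Phi(z,\xi)=p$. By the area formula, almost every $p$ has finitely many preimages in that ball. Letting $R$ run through the integers proves the first assertion.

By (i), for almost every $p$ and every integer $R\ge\|p\|$, inequality (5) holds with some $\kappa$. If $\Sigma(p)\ne\emptyset$, the distance to it is bounded on $\bar B(0,R)$, and the lower bound follows. Finally, (A2) implies that $S+w$ is locally Lipschitz. By Theorem 2.1, $f^p$ is Lipschitz on balls. As it vanishes on $\Sigma(p)$, the upper bound follows. □

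For constraints given by inequalities, Slater's condition can replace (A2) in part (i), provided the right-hand sides are perturbed. Let
$$S_b(x)=\{y\in\mathbb R^n:g(x,y)\le b\},\qquad b\in\mathbb R^m,$$
where each $g_i(x,\cdot)$ is convex and differentiable, and $g$ and $\nabla_yg$ are locally Lipschitz. For $p=(v,b)$, let $\Sigma(p)$ and $f^p$ refer to $QVI(T-v,S_b)$.

**Proposition 3.2** *Assume* (A1). *Let $W\subset\bar B(0,R)\times\mathbb R^m$ be compact, and suppose that for each $(x,b)\in W$ there is $\hat y$ with $g(x,\hat y)<b$. Then there is $C$ such that, for each $\kappa\ge2$, the following holds for all $p=(v,b)$ with $\|v\|\le R$ outside a set of measure at most $C(\log\kappa)^{-1/(n+m+3)}$: inequality* (5) *is satisfied whenever $(x,b)\in W$ and $x\in S_b(x)$.*

*Proof* We use Kojima's form of the Karush–Kuhn–Tucker conditions (see [18]). With $x'=J(z)$, and $\xi^+$ the positive part of $\xi\in\mathbb R^m$, put
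$$\Phi(z,\xi)=\Big(G(z)+\sum_i\xi_i^+\nabla_yg_i(x',x'),\ g(x',x')-\xi+\xi^+\Big).$$
This map is locally Lipschitz. Implication (10) holds because the constraints are convex in $y$.

Let $(x,b)\in W$, $x\in S_b(x)$ and $f=f^p(x)\le1$. Apply Lemma 3.2 with $K=S_b(x)$. By Slater's condition, $\zeta=\sum_i\lambda_i\nabla_yg_i(x,y)$ with $\lambda_i\ge0$ and $\lambda_i(g_i(x,y)-b_i)=0$. By compactness of $W$, we can choose $\hat y$ in a fixed finite set with $g_i(x,\hat y)\le b_i-\gamma$ for all $i$, where $\gamma>0$ is fixed. Convexity gives $\gamma\sum_i\lambda_i\le\langle\zeta,y-\hat y\rangle$, so $\lambda$ is uniformly bounded.

Set $\xi=\lambda+g(x,y)-b$. Then $\xi^+=\lambda$ and $(z,\xi)$ is uniformly bounded. Lemma 3.2 gives (11), and we conclude as in Theorem 3.1(i), with $N=n+m$. □

Both perturbations in Theorem 3.1 are needed. For $T(x)=x^3$ and $S\equiv\mathbb R$, the lower bound fails at $v=0$ for every $w$. For $T\equiv1$ and $S(x)=[x-x^4,+\infty[$, it fails at $w=0$ for every $|v|<1$, because $\Sigma(p)=\{0\}$ and $f^p(x)\le2x^4$.

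The next example, modelled on Kaufman's singular map [19], shows that the logarithm cannot be replaced by a power and that (A1) cannot be replaced by Hölder continuity.

*Example 3.1* Let $n=2$ and $S\equiv\mathbb R^2$. For single-valued $T$, (3) gives $f^p(x)\le\|T(x)-v\|^2/(4\beta)$.

Take a finite or infinite sequence $\eta_j\in\,]0,1/2]$ with $\sum_j\eta_j\le1$, so that $\prod_j(1-\eta_j)\ge1/4$. Start from $[0,1]^2$. Cut each square of generation $j-1$ into four quarters $Q^+$, and shrink each quarter about its centre by the factor $1-\eta_j$. This gives the squares $Q$ of generation $j$. They have side at least $2^{-j}/4$, and the frames $Q^+\setminus Q$ have width at least $2^{-j}\eta_j/8$.

Let $\chi_Q:\mathbb R^2\to[0,1]$ equal 1 on $Q$, vanish outside the interior of $Q^+$, and be $2^{j+3}/\eta_j$-Lipschitz. Let $c_Q$ be the centre of the dyadic subsquare of $Y=[-1/2,1/2]^2$ reached by the same sequence of quarters as $Q$. With $\hat Q$ the parent of $Q$, put
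$$\Theta=\sum_Q\chi_Q\,(c_Q-c_{\hat Q}).$$
The part of the sum from generation $j$ is bounded by $2^{-j}$ and is $8/\eta_j$-Lipschitz. Its gradient is supported on the frames of that generation, and all frames have disjoint interiors. Moreover, $\Theta=c_Q$ on the boundary of $Q$, and $\Theta$ maps the frame of $Q$ into the segment $[c_{\hat Q},c_Q]$.

(a) *No power rate.* For $k\ge2$, let $\Theta_k$ correspond to $\eta_1=\dots=\eta_k=1/k$. It is $8k$-Lipschitz. Its range is a finite union of segments and comes within $2^{-k}$ of every point of $Y$. Choose disjoint squares $a_k+k^{-2}[0,1]^2$ in $[0,1]^2$ and set
$$T(x)=\sum_{k\ge2}k^{-3}\Theta_k(k^2(x-a_k)).$$
Then $T$ is Lipschitz and its range is a null set. For almost every $v\in k^{-3}Y$ there is no solution, although $\|T(x)-v\|\le2^{-k}$ for some $x\in[0,1]^2$. So (5) fails for $\kappa\le2^k\sqrt\beta$. With $R=2$, the exceptional set in Theorem 3.1(i) therefore has measure at least $c(\log\kappa)^{-6}$ for all large $\kappa$.

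(b) *Hölder operators.* Take the infinite sequence $\eta_j=(j+1)^{-2}$ and $T=\Theta$. For $0<\alpha<1$, the $\alpha$-Hölder constant of generation $j$ is $O(2^{-j(1-\alpha)}j^{2\alpha})$. So $T$ is $\alpha$-Hölder for every $\alpha<1$.

Almost every $v\in Y$ avoids the dyadic lines and the segments above. Such a $v$ has a unique sequence of quarters, with corresponding squares $Q_j$. The only solution is the point $\bar x\in\bigcap_jQ_j$. For almost every $v$, this sequence contains every finite word, so $\liminf_j2^j\|v-c_{Q_j}\|=0$. The corner $x_j$ of $Q_j$ farthest from $\bar x$ satisfies $T(x_j)=c_{Q_j}$ and $\|x_j-\bar x\|\ge2^{-j}/8$. Hence the lower bound of Theorem 3.1(ii) fails for almost every $v\in Y$.

## 4 Application to Quasiconvex Generalized Nash Games

Consider $q$ players, and write $x=(x^\nu,x^{-\nu})\in\mathbb R^n$, where $x^\nu\in\mathbb R^{n_\nu}$ is the strategy of player $\nu$. This player minimizes $\theta_\nu(\cdot,x^{-\nu})$ over a closed convex set $X_\nu(x^{-\nu})$. An *equilibrium* is a point at which all players do so simultaneously. Put $X(x)=\prod_\nu X_\nu(x^{-\nu})$. The case $q=1$ is a constrained optimization problem.

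We assume that each $\theta_\nu$ is continuous on $\mathbb R^n$ and semistrictly quasiconvex in $x^\nu$. The latter means that it is quasiconvex and that, on an open segment whose endpoints have different values, it stays strictly below the larger one. Let
$$U_\nu(x)=\big\{e\in\mathbb R^{n_\nu}:\|e\|=1,\ \langle e,z-x^\nu\rangle\le0\text{ whenever }\theta_\nu(z,x^{-\nu})<\theta_\nu(x)\big\},$$
and $T(x)=\prod_\nu\operatorname{conv}U_\nu(x)$ for $x\in\mathbb R^n$. This is the normal operator $N^a_\theta$ of [1, 20]. By [1, Theorem 4.2], the equilibria are exactly the solutions of $QVI(T,X)$.

The gap function $f_\beta$ of [1, Proposition 4.1] does not give a stopping rule. For $q=1$, $\theta_1(x)=\|x\|^2$ and $X\equiv\mathbb R^n$, it equals $1/(4\beta)$ at every $x\ne0$. The function $f_{\beta,\delta}$, built with $D=\mathbb R^n$, does give one. The passage from unit normals to function values below adapts an argument of Nesterov [21, Sect. 3.2].

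**Theorem 4.1** *Under the above assumptions, $f=f_{\beta,\delta}$ is a gap function for the game on $FP(X)$, with the following properties.*

(i) *It is continuous if $X$ is continuous, and locally Lipschitz if $X$ is locally Lipschitz.*

(ii) *Let $R\ge1$, let $\omega$ be a nondecreasing modulus of continuity for all the $\theta_\nu$ on $\bar B(0,2R+3)$, and put $c=\min\{1/(R+1),1/(2\beta R^2)\}$. Suppose that $x\in FP(X)\cap\bar B(0,R)$, $\rho\in\,]0,1]$ and*
$$f(x)<c\rho^2/2. \tag{12}$$
*Then, for every $\nu$ and every $z\in X_\nu(x^{-\nu})$ with $\|z-x^\nu\|\le R$,*
$$\theta_\nu(x)\le\theta_\nu(z,x^{-\nu})+2\omega(3\rho).$$

*Proof* The strict sublevel set defining $U_\nu(x)$ is convex and does not contain $x^\nu$, so $U_\nu(x)\ne\emptyset$. A strict inequality $\theta_\nu(z,x^{-\nu})<\theta_\nu(x)$ persists near $x$, so $U_\nu$ has closed graph. Thus $T$ is an upper semicontinuous operator on $\mathbb R^n$. Theorem 2.1 gives the gap property and (i).

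Suppose that the conclusion of (ii) fails for some $\nu$ and $z$. If $\|u-x\|\le\rho$ and $\|z'-z\|\le2\rho$, then
$$\theta_\nu(z',u^{-\nu})\le\theta_\nu(z,x^{-\nu})+\omega(3\rho)<\theta_\nu(x)-\omega(3\rho)\le\theta_\nu(u).$$
For $e\in U_\nu(u)$, the choice $z'=z+2\rho e$ gives $\langle e,z-u^\nu\rangle\le-2\rho$. Hence $\langle e,z-x^\nu\rangle\le-\rho$.

Put $t=c\rho$ and $y=(x^\nu+t(z-x^\nu),x^{-\nu})\in X(x)$. Let $(u,u^*)$ be as in (2). If $\|u-x\|\le\rho$, then $\langle u^*,y-x\rangle\le-t\rho$. Otherwise, by (1) and the choice of $c$,
$$\langle u^*,y-x\rangle-\vartheta(\|u-x\|)\le tR-\rho\le-t\rho.$$
Therefore $f(x)\ge t\rho-\beta t^2R^2\ge c\rho^2/2$, contradicting (12). □

When $X$ is continuous, any sequence in $FP(X)$ converging to an equilibrium passes the test (12) after finitely many steps. For an iterate in $\bar B(0,R)$, the test certifies that no player can gain more than $2\omega(3\rho)$ by a feasible deviation of length at most $R$.

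## 5 Conclusions

Upper semicontinuity of the operator is exactly what is needed to make the axiomatic gap functions of [1] continuous for all continuous constraint maps. The new function provides a stopping rule for continuous semistrictly quasiconvex problems. Under (A1) and (A2), it satisfies an error bound with exponent $1/2$ for almost every perturbation, without monotonicity.

The results have three limitations. Theorem 3.1 says nothing about a prescribed perturbation, and the examples show that this is unavoidable. The optimal power of the logarithm remains undetermined. Finally, evaluating (2) requires a supremum over the graph of $T$ near $x$, which is in general a nonconvex problem. It would be useful to identify classes of operators for which this supremum can be computed efficiently.
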